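# The Price of Whitening: Tight Regret Bounds for Online Spectral Learning of Single Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much regret an online learner of topic models must incur because it whitens its data. Spectral algorithms such as `SpectralLeader` choose a subspace from the counts of word pairs and then fit the counts of word triples inside it. We determine the minimax regret of all learners of this form, as a function of the horizon $n$, the reservoir size $m$, the subspace dimension $r$, and the conditioning of the model. Without a conditioning assumption, it is $\Theta(n/\sqrt{rm}+\log n)$ for any fixed number $K\ge3$ of topics, whereas unrestricted learners achieve $O(n/m+\log n)$. The lower bound holds for every rule that maps pair counts to a subspace, with unlimited computation. We also give a fixed instance with three words on which `SpectralLeader` itself has linear regret.

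## 1 Introduction

Spectral methods learn a latent variable model in two stages. The second moment of the data selects a low-dimensional subspace, and the third moment is decomposed in that subspace [1]. This division of labor is attractive for streams, because the full third moment is never formed. However, an error in the first stage cannot be repaired in the second. This paper measures the cost of that commitment.

Yu, Kveton, Wen, Bui and Mengshoel [11] cast online spectral learning as regret minimization. Their algorithm, `SpectralLeader`, runs the spectral method on a reservoir of $m$ documents. When each document is replaced by its exact distribution, they prove regret $O(\log n)$ with unlimited memory and $\tilde O(n/\sqrt m)$ with a reservoir, for a fixed vocabulary. For sampled documents, they argue asymptotically that the regret is $o(n)$. This leaves open whether a better analysis or a better decomposition gives logarithmic regret from samples, and whether the dependence on $m$ can be improved.

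We answer both questions for every learner that selects a subspace of dimension $r$ from the pair counts of the reservoir. Let $\sigma\ge 0$ be a lower bound on the nonzero eigenvalues of the true second moment. For fixed $K\ge 3$, all $K\le r\le m\le n$, and all $\sigma$ below an absolute constant, the minimax regret of these learners has order

$$
\Phi=\log n+\frac1\rho\left(\frac nm+\log\frac{m\rho^2}{r}\right),\qquad \rho=\max\Big\{\sigma,\sqrt{r/m}\Big\}. \tag{1}
$$

We prove three results. First, we give a simple learner that attains (1) under arbitrary drift of the topic prior, for any vocabulary size. Second, we prove the matching lower bound, which is our main result. For $r=K$ and $\sigma=0$, it shows that no whitening method improves on $n/\sqrt m$ from samples, and that the regret is $\Omega(\sqrt n)$ even with unlimited memory. Keeping extra directions recovers the rate $n/m$ only when $r$ has order $m$. For well-conditioned models, whitening multiplies $n/m$ by order $1/\sigma$. Third, we show that the orthogonal decomposition in `SpectralLeader` loses still more: its regret is linear on a fixed instance with rare topics. Thus the $o(n)$ conclusion of [11, Section 6.3] needs an additional assumption.

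## 2 Related Work

Finite-sample guarantees for whitening methods, such as [4], deteriorate with the smallest nonzero eigenvalue of the second moment. These are upper bounds for particular algorithms, and they concern parameter recovery. The loss in [11] concerns only the distribution of word triples, which can be estimated with no dependence on that eigenvalue. Any such dependence is therefore a cost of the method. The online tensor method of [5] also whitens first, and its focus is computation.

Two earlier results are closest to ours. Kulesza, Rao and Singh [7] show that discarding tiny singular values can cause large prediction errors in spectral learning. They study a specific algorithm whose rank is below the true rank. We allow any rank above the true one and any rule for choosing the subspace, and our obstruction is statistical. For Gaussian mixtures, Doss, Wu, Yang and Zhou [3] obtain the Hellinger rate $(d/n)^{1/4}$ for an estimator that starts with PCA, while the optimal rate is $(d/n)^{1/2}$. We prove that a square-root loss of this kind is unavoidable in topic models. We know of no earlier lower bound that covers all subspaces computed from pair counts.

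Subspaces can instead be computed from unfoldings of the third moment [2]. Tang et al. [9] use unfoldings to estimate multiview distributions at optimal Frobenius rates, under a signal strength condition. Our results separate that approach from whitening.

Our lower bound adapts Assouad's method [10] and uses the classical fact that a parity is invisible in pairwise statistics. Our algorithm treats frequent words separately, a known device for sparse count matrices [6]. Our last example builds on the observation that subtracting a best rank-one approximation need not reduce the rank of a $2\times2\times2$ tensor [8].

## 3 Whitening in the Spectral Method

A single topic model has topics $u_1,\dots,u_K$, which are probability vectors in $\mathbb R^d$, and a prior $\omega$. A document is generated by drawing $c\sim\omega$ and then three independent words from $u_c$. Words are one-hot vectors. The pair and triple moments are $\sum_c\omega(c)u_c^{\otimes2}$ and $\sum_c\omega(c)u_c^{\otimes 3}$. We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\mathbf 1$ for the all-ones vector, and we view tensors as multilinear forms.

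Given empirical moments $M_2$ and $M_3$, the spectral method sets $W=UA^{-1/2}$, where $A$ and $U$ hold the top $K$ eigenvalues and eigenvectors of $M_2$. It then applies $K$ rounds of the power method [1, Algorithm 1] to $T=M_3(W,W,W)$.

A round draws $L\ge1$ uniform unit vectors and applies the map $v\mapsto T(\cdot,v,v)/\|T(\cdot,v,v)\|$ to each of them $N\ge1$ times. It selects the endpoint with the largest $T(v,v,v)$ and applies the map $N$ more times to obtain $v_i$. Finally, it sets $\lambda_i=T(v_i,v_i,v_i)$ and subtracts $\lambda_iv_i^{\otimes3}$ from $T$. The fitted distribution is

$$
\hat M_3=\sum_{i=1}^K\lambda_i\big((W^\top)^+v_i\big)^{\otimes3}. \tag{2}
$$

A restart that divides by zero is discarded. If the procedure is otherwise undefined, for example because $M_2$ has too few positive eigenvalues, we allow any output.

The tensor (2) lies in $V^{\otimes3}$, where $V$ is the column space of $U$ and depends only on $M_2$. Our main lower bound uses only this property.

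## 4 Online Learning with Pair Subspaces

We use the setting of [11]. An instance consists of at most $K$ topics and an arbitrary fixed sequence of priors $\omega_1,\omega_2,\dots$. It is *stationary* if the priors are all equal. Documents are independent, and document $t$ has distribution $P_t=\sum_c\omega_t(c)u_c^{\otimes3}$. Let

$$
\bar\omega_t=\frac1t\sum_{z\le t}\omega_z,\qquad \bar M_{j,t}=\sum_c\bar\omega_t(c)\,u_c^{\otimes j}\quad(j=2,3).
$$

The instance is *$\sigma$-conditioned* if all nonzero eigenvalues of all $\bar M_{2,t}$ are at least $\sigma$. Every instance is $0$-conditioned.

At time $t$, the learner predicts a tensor $\hat M_{3,t-1}$ and loses $\|\mathbf x_t^{(1)}\otimes\mathbf x_t^{(2)}\otimes\mathbf x_t^{(3)}-\hat M_{3,t-1}\|^2$, where $\mathbf x_t^{(l)}$ are the words of document $t$. The comparator is $\bar M_{3,n}$. The variance of the document cancels, so the expected regret is

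$$
R(n)=\sum_{t=1}^n\Big(\mathbb E\|\hat M_{3,t-1}-P_t\|^2-\|\bar M_{3,n}-P_t\|^2\Big). \tag{3}
$$

As in the analysis of [11], the reservoir $\mathcal S_t$ is a uniform subset of $[t]$ of size $m_t=\min\{m,t\}$, independent of the documents. Our lower bounds do not use uniformity. Let $M_{2,t}$ and $M_{3,t}$ be the empirical moments of the reservoir, averaged over all orderings of the words in each document. Both are zero for $t=0$.

**Definition 1.** A *pair-subspace learner of rank $r$* chooses a subspace $V_t\subseteq\mathbb R^d$ of dimension at most $r$ as a possibly randomized function of $t$ and $M_{2,t}$. It then predicts a tensor $\hat M_{3,t}\in V_t^{\otimes3}$, which may depend on the whole history.

The learner knows all parameters and need not output a topic model. It may center, rescale or regularize the pair counts, and use any fitting procedure inside $V_t$. It may not compute $V_t$ from the entire sequence of past pair moments, whose differences reveal individual documents.

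Let $R^*$ be the infimum, over these learners, of the supremum of $R(n)$ over all $\sigma$-conditioned instances with at most $K$ topics and any vocabulary size.

## 5 Algorithm `PairLeader`

Let $p=\lfloor (r-K)/2\rfloor+1$, so that $p\ge r/(2K)$. The first prediction is zero.

> **Algorithm 1: `PairLeader` after $t\ge1$ documents**
>
> 1. Let $\hat H=\{i:(M_{2,t}\mathbf 1)_i>1/p\}$.
> 2. Take the $\min\{d,K+p-1\}$ eigenvectors of $M_{2,t}$ whose eigenvalues are largest in absolute value.
> 3. Let $V_t$ be the span of these eigenvectors and $\{e_i:i\in\hat H\}$.
> 4. Predict the orthogonal projection of $M_{3,t}$ onto $V_t^{\otimes3}$.

The vector $M_{2,t}\mathbf 1$ lists the empirical word frequencies, so $|\hat H|\le p-1$ and $\dim V_t\le K+2p-2\le r$. Half of the spare dimensions go to frequent words, whose counts are the noisiest. The other half reduce the largest discarded eigenvalue. The algorithm does not use $\sigma$ or $n$.

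## 6 Analysis

Section 6.1 bounds the regret of `PairLeader`. Section 6.2 gives the matching lower bound, which completes the proof of (1). Section 6.3 treats `SpectralLeader` itself. The supporting lemmas are proved in Section 6.4.

### 6.1 Upper Bound for `PairLeader`

**Theorem 1.** *Let $3\le K\le r\le m\le n$ and $0\le\sigma\le1$. On every $\sigma$-conditioned instance, `PairLeader` has $R(n)\le CK\Phi$, where $C$ is an absolute constant.*

*Proof.* Running averages satisfy

$$
\sum_{t=1}^n\|P_t-\bar M_{3,n}\|^2=\sum_{t=1}^{n-1}\frac t{t+1}\|P_{t+1}-\bar M_{3,t}\|^2 .
$$

Two probability tensors have squared distance at most $2$. Hence (3) gives

$$
R(n)\le1+2\log n+\sum_{t=1}^{n-1}\delta_t,\qquad \delta_t=\mathbb E\|\hat M_{3,t}-P_{t+1}\|^2-\|\bar M_{3,t}-P_{t+1}\|^2. \tag{4}
$$

Fix $t$. Let $\Pi$ be the orthogonal projector onto $V_t$, and put $Q=I-\Pi$ and $\mathcal Q=I-\Pi^{\otimes3}$. Expanding the square gives

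$$
\|\hat M_{3,t}-P_{t+1}\|^2=\|M_{3,t}-P_{t+1}\|^2-\|\mathcal QM_{3,t}\|^2+2\langle\mathcal QM_{3,t},\mathcal QP_{t+1}\rangle .
$$

By Lemma 1 and Cauchy–Schwarz,

$$
\delta_t\le\frac1{m_t}+2\sqrt{\mathbb E\|\mathcal QM_{3,t}\|^2}\sqrt{\mathbb E\|\mathcal QP_{t+1}\|^2}. \tag{5}
$$

The three terms of $\mathcal Q=Q\otimes I\otimes I+\Pi\otimes Q\otimes I+\Pi\otimes\Pi\otimes Q$ have orthogonal ranges. So $\|\mathcal QS\|^2\le3\|(Q\otimes I\otimes I)S\|^2$ for every symmetric tensor $S$. Let

$$
\varphi_t=\min\left\{\frac{12}{\sqrt{pm_t}}+\frac4{m_t},\ \frac4{m_t\sigma}\right\},
$$

where $1/0=\infty$. This sequence is nonincreasing, and $\varphi_t\ge4/m_t$.

For the first factor in (5), apply Lemma 2 to $f(c)=u_c(i)u_c(j)$ and sum over $i,j$. This gives $\mathbb E\|\mathcal Q\bar M_{3,t}\|^2\le3\varphi_t$. With Lemma 1, the first factor is at most $(\sqrt3+\frac12)\sqrt{\varphi_t}$.

For the second factor, let $n_t(c)=t\bar\omega_t(c)$. If $n_t(c)>0$, apply Lemma 2 to the indicator of $c$ divided by $\bar\omega_t(c)$. Otherwise use $\|u_c\|\le1$. Since $3t\varphi_t\ge1$ and $n_{t+1}(c)\le n_t(c)+1$,

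$$
\mathbb E\|\mathcal Qu_c^{\otimes3}\|^2\le\min\left\{1,\frac{3t\varphi_t}{n_t(c)}\right\}\le\frac{6t\varphi_t}{n_{t+1}(c)} .
$$

By Minkowski's inequality, the second factor is at most $\kappa_t\sqrt{6\varphi_t}$, where

$$
\kappa_t=\sqrt t\sum_{c:\,\omega_{t+1}(c)>0}\frac{\omega_{t+1}(c)}{\sqrt{n_{t+1}(c)}} .
$$

Thus $\delta_t\le\varphi_t(\frac14+11\kappa_t)$.

Each fraction in $\kappa_t$ is at most $2(\sqrt{n_{t+1}(c)}-\sqrt{n_t(c)})$. Hence, for every $s\ge1$,

$$
\sum_{t\le s}\kappa_t\le2\sqrt{Ks(s+1)}\le2\sqrt{2K}\,s .
$$

Summation by parts now yields $\sum_t\delta_t\le32\sqrt K\sum_t\varphi_t$.

It remains to sum $\varphi_t\le4/m_t+17\sqrt K\,\psi(m_t)$, where $\psi(k)=\min\{(rk)^{-1/2},(k\sigma)^{-1}\}$. The terms $4/m_t$ contribute $O(n/m+\log n)$, which is $O(\Phi)$ because $\rho\le1$. Next, $\psi(m)=1/(m\rho)$. Split the remaining sum at $k_0=r/\rho^2\in[1,m]$, noting that $\rho=\sigma$ whenever $k_0<m$. This gives

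$$
\sum_{t=1}^{n-1}\psi(m_t)\le n\psi(m)+\sum_{k=1}^m\psi(k)\le\frac1\rho\left(\frac nm+3+\log\frac m{k_0}\right)=O(\Phi).\qquad\square
$$

### 6.2 Lower Bound for All Pair-Subspace Learners

We hide a vector $w$ that enters the triple moment linearly but enters the pair moment only quadratically.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $3\le K\le r\le m\le n$ and $0\le\sigma\le10^{-6}$. For every pair-subspace learner of rank $r$, some stationary $\sigma$-conditioned instance with three linearly independent topics and $d=16r+4$ has*

$$
R(n)\ge\frac{c_1}\rho\left(\frac nm+\log\frac{m\rho^2}r\right).
$$

*Moreover, $R^*\ge c_2\Phi$.*

*Proof.* **The instances.** Let $D=8r$ and $\gamma=\min\{\sqrt{32\rho},1/72\}$. Then $72^{-2}\rho\le\gamma^2\le32\rho$ and $\gamma^2/32\ge\sigma$.

A word is a pair $(j,s)$ with *index* $j\in\{\star,0,1,\dots,D\}$ and *sign* $s\in\{\pm1\}$. Put $\pi_\star=\frac12$, $\pi_0=\frac14$, and $\pi_j=\frac1{4D}$ for $j\in[D]$. Let

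$$
\omega=(\tfrac14,\tfrac12,\tfrac14),\qquad a=(1,0,-1),\qquad b=(1,-1,1).
$$

For $\beta\in[0,\gamma]^D$, and with $\beta_0=\gamma$, define three topics by

$$
u_c(\star,s)=\frac{\pi_\star}2(1+a_cs),\qquad u_c(j,s)=\frac{\pi_j}2(1+b_c\beta_js)\quad(0\le j\le D). \tag{6}
$$

Under $\omega$, the pair $(a,b)$ is distributed as the average and the product of two fair signs. In particular,

$$
\mathbb Ea=\mathbb Eb=\mathbb Eab=\mathbb Ea^3=0,\qquad b^2=1,\qquad\mathbb Ea^2=\mathbb Ea^2b=\tfrac12 . \tag{7}
$$

Write (6) as $u_c=\mu+a_cv+b_cw$. The vectors $\mu,v,w$ are orthogonal, with $\|\mu\|^2\ge\frac18$, $\|v\|^2=\frac18$ and $\|w\|^2\ge\gamma^2/32$. By (7), the pair moment is $\mu\mu^\top+\frac12vv^\top+ww^\top$. It has rank three, and the instance is $\sigma$-conditioned. For the unit vector $z=v/\|v\|$, the triple moment $P$ satisfies

$$
P(\cdot,z,z)=\tfrac1{16}(\mu+w).
$$

**Reduction to approximating $\beta$.** Define the contraction $J:\mathbb R^d\to\mathbb R^D$ by $(Jy)_j=(y(j,1)-y(j,-1))/\sqrt2$. Then $J\mu=0$ and $Jw=\beta/(4\sqrt2D)$.

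Fix $t\ge0$ and put $k=m_t$. Let $\Pi$ be the orthogonal projector onto $JV_t$, and let $Q=I-\Pi$. Since $\hat M_{3,t}(\cdot,z,z)\in V_t$,

$$
\|\hat M_{3,t}-P\|^2\ge\big\|QJ\,(\hat M_{3,t}-P)(\cdot,z,z)\big\|^2=2^{-13}D^{-2}\|Q\beta\|^2. \tag{8}
$$

**One coordinate.** Draw $\beta$ uniformly from $[0,\gamma]^D$. This distribution does not depend on $t$. Let

$$
q=1+\big\lfloor6\gamma^2\sqrt{k/D}\big\rfloor,\qquad\Delta=\frac\gamma{2q}\le\frac1{144}.
$$

Fix $j\in[D]$ and divide $[0,\gamma]$ into $q$ intervals of length $2\Delta$. We can write $\beta_j=\theta+\Delta\xi$, where $\theta$ is uniform on their left halves and $\xi$ is an independent fair bit.

Condition on $\theta$ and on the other coordinates. Let $\beta^0,\beta^1$ be the two remaining possibilities, and let $\nu_0,\nu_1$ be the corresponding laws of $Q$. The projector $Q$ is a randomized function of $M_{2,t}$. So Lemma 3 gives

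$$
\mathrm{TV}(\nu_0,\nu_1)\le3\sqrt\Delta+3\gamma\Delta\sqrt{k/D}\le\tfrac12 .
$$

For each value of $Q$, the numbers $(Q\beta^1)_j$ and $(Q\beta^0)_j$ differ by $\Delta Q_{jj}$. Therefore

$$
\tfrac12\big[(Q\beta^0)_j^2+(Q\beta^1)_j^2\big]\ge\tfrac14\Delta^2Q_{jj}^2\ge\tfrac14\Delta^2(1-2\Pi_{jj}).
$$

Integrate against the measure $\min\{\nu_0,\nu_1\}$, which has mass at least $\frac12$ and is dominated by both laws. After removing the conditioning, we get

$$
\mathbb E(Q\beta)_j^2\ge\tfrac14\Delta^2\big(\tfrac12-2\,\mathbb E\Pi_{jj}\big).
$$

**Summation.** Since $\sum_j\Pi_{jj}\le r=D/8$, we obtain $\mathbb E\|Q\beta\|^2\ge D\Delta^2/16$. Also $q^2\le2(1+36\gamma^4k/D)$. Hence (8) gives

$$
\mathbb E\|\hat M_{3,t}-P\|^2\ge\frac{2^{-20}\gamma^2}{D+36\gamma^4m_t}\ge\frac{c_3\,\rho}{r+m_t\rho^2} \tag{9}
$$

for an absolute constant $c_3>0$.

The instance is stationary, so its regret is the sum of these errors over $0\le t<n$. Since $m\rho^2\ge r$, the sum of $\rho/(r+m_t\rho^2)$ is at least $n/(2m\rho)$. Its first $m$ terms alone sum to at least $\rho^{-1}\log(1+m\rho^2/r)$. The first claim therefore holds on average over $\beta$, and hence for some $\beta$.

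The remaining term $\log n$ is standard. Take one topic $(\theta,1-\theta)$ with $\theta$ uniform on $[0,1]$, which is a $\frac12$-conditioned instance. The squared error of $\hat M_{3,t}(e_1,\mathbf 1,\mathbf 1)$ as an estimate of $\theta$ is at most $4\|\hat M_{3,t}-P\|^2$. The Bayes risk after $3t$ coin flips is $1/(6(3t+2))$. Summing over $t$ gives $R^*=\Omega(\log n)$. $\square$

These instances are easy for other learners, even at rank $K$. On a stationary instance, let $V_t$ be spanned by the top $K$ left singular vectors of the $d\times d^2$ unfolding of $M_{3,t}$, as in [2]. In the notation of Section 6.1, the Eckart–Young theorem gives $\|\mathcal QM_{3,t}\|\le\sqrt3\|M_{3,t}-P\|$. By Lemma 1, the projection of $M_{3,t}$ has mean squared error at most $8/m_t$, and so regret $O(n/m+\log n)$. By (4), predicting $M_{3,t}$ itself has the same guarantee under any drift. The gap in Theorem 2 is thus caused by choosing the subspace from pairs.

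### 6.3 `SpectralLeader` with Rare Topics

Whitening amplifies noise in the directions of rare topics. We show that the power method can then spend all its rounds on noise and miss the dominant topic.

**Theorem 3.** *Let $d=K=3$, $u_1=\mathbf 1/3$, $u_2=e_1$, $u_3=e_2$, and $\omega_t(2)=\omega_t(3)=1/(3\sqrt t)$. There are absolute constants $c_4,m_0>0$ such that, for all $m\ge m_0$ and all $L,N\ge1$, `SpectralLeader` has*

$$
R(n)\ge c_4(n-m_0)-1-\log n .
$$

*The parameters $L$ and $N$ may vary with time.*

*Proof.* We have $\|P_t-u_1^{\otimes3}\|^2\le1/t$. The average $\bar M_{3,n}$ minimizes the sum of squared distances to the $P_t$, so the comparator terms in (3) sum to at most $1+\log n$.

We show that, when $k=m_t$ is large, the entries of $\hat M_{3,t}$ sum to at most $\frac12$ with probability bounded away from zero. On this event $\|\hat M_{3,t}-P_{t+1}\|^2\ge1/108$, which proves the theorem.

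**The noise.** Put $\epsilon=k^{-1/2}$ and write $M_{3,t}=u_1^{\otimes3}+\epsilon G$. The tensor $G$ lies in the space $\mathcal G$ of symmetric tensors whose entries sum to zero.

Condition on $\mathcal S_t$, and note that $\sum_{z\in\mathcal S_t}z^{-1/2}\le2\sqrt k$. Hence $\|\mathbb EG\|\le2$, and the covariance of $G$ converges, uniformly in $\mathcal S_t$, to that of one symmetrized document from $u_1$. This covariance is nondegenerate on $\mathcal G$, because all ten multisets of words have positive probability.

By the Lindeberg central limit theorem, any sequence of these conditional laws with $k\to\infty$ has a subsequence converging to a Gaussian of full support. It follows that each fixed nonempty open subset of $\mathcal G$ has probability bounded away from zero, uniformly over all large $k$ and all $\mathcal S_t$.

**Whitening.** Let $B$ be the tensor of Lemma 4, with coordinates numbered $0,1,2$. Let $f_0=\mathbf 1$, and let $f_1,f_2$ be an orthonormal basis of $\mathbf 1^\perp$. Define $G^*\in\mathcal G$ by

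$$
G^*(f_0,f_0,\cdot)=0,\qquad G^*(f_0,f_i,f_j)=\delta_{ij},\qquad G^*(f_i,f_j,f_l)=B_{ijl}
$$

for $i,j,l\in\{1,2\}$. Let $W_0$ have columns $f_0,\ \epsilon^{-1/2}f_1,\ \epsilon^{-1/2}f_2$. Since $M_{2,t}=M_{3,t}(\cdot,\cdot,\mathbf 1)$, direct substitution shows that

$$
\Gamma:=W_0^\top M_{2,t}W_0\to I,\qquad\sqrt\epsilon\,M_{3,t}(W_0,W_0,W_0)\to B
$$

as $(G,\epsilon)\to(G^*,0)$.

Consequently, for large $k$ and with probability bounded away from zero, the following hold. The matrix $M_{2,t}$ is positive definite, $W=W_0\Gamma^{-1/2}$ whitens it, and $T=M_{3,t}(W,W,W)$ satisfies $\|\sqrt\epsilon\,T-B\|\le\eta$, with $\eta$ from Lemma 4.

The algorithm's whitening matrix differs from $W$ by an orthogonal factor. Its starting vectors are uniform, so this factor does not change the law of (2). Multiplying a tensor by a positive number does not change the iterates either.

Let $T_i$ be the tensor at the start of round $i$, let $z_i$ be the iterate preceding $v_i$, and let $g_i=\|T_i(\cdot,z_i,z_i)\|$. By Lemma 4, with probability bounded away from zero,

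$$
g_i\ge\tfrac14\epsilon^{-1/2},\qquad0<\lambda_i\le2g_i\qquad(i=1,2,3).
$$

**The predicted mass.** Let $e=W^{-1}\mathbf 1$ and $A_i=T_i(\cdot,\cdot,e)$. Then $A_1=W^\top M_{2,t}W=I$, and

$$
\langle v_i,e\rangle=\frac{z_i^\top A_iz_i}{g_i},\qquad A_{i+1}=A_i-\lambda_i\langle v_i,e\rangle v_iv_i^\top .
$$

Hence $\|A_{i+1}\|_{\rm op}\le3\|A_i\|_{\rm op}$, and $|\langle v_i,e\rangle|\le9/g_i$ for $i\le3$. By (2), the entries of $\hat M_{3,t}$ sum to

$$
\sum_{i=1}^3\lambda_i\langle v_i,e\rangle^3\le\sum_{i=1}^3\frac{2\cdot9^3}{g_i^2}=O(\epsilon),
$$

which is at most $\frac12$ for large $k$. $\square$

Theorem 3 is consistent with the two noise-free theorems of [11]. The argument for sampled documents there needs the whitened noise to vanish. That fails here, although every $\bar M_{2,t}$ has full rank.

### 6.4 Technical Lemmas

**Lemma 1.** *Let $Y_z$ be a vector-valued function of document $z$. The average of $Y_z$ over $\mathcal S_t$ has mean $t^{-1}\sum_{z\le t}\mathbb EY_z$ and mean squared deviation at most $(m_tt)^{-1}\sum_{z\le t}\mathbb E\|Y_z\|^2$. In particular, let $E=M_{2,t}-\bar M_{2,t}$ and $\mu=\bar M_{2,t}\mathbf 1$. Then, for $j=2,3$ and every fixed $y$,*

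$$
\mathbb E\|M_{j,t}-\bar M_{j,t}\|^2\le\frac1{m_t},\qquad\mathbb E\|Ey\|^2\le\frac1{m_t}\sum_i\mu_iy_i^2,\qquad\mathbb E(E\mathbf 1)_i^2\le\frac{\mu_i}{m_t}.
$$

*Proof.* Condition on $\mathcal S_t$. The expected conditional variance is $(m_tt)^{-1}\sum_z\mathbb E\|Y_z-\mathbb EY_z\|^2$. The conditional mean is an average sampled without replacement, so its variance is at most $(m_tt)^{-1}\sum_z\|\mathbb EY_z\|^2$. Add the two bounds. The special cases follow by applying Jensen's inequality to the average over orderings of a document. $\square$

**Lemma 2.** *On a $\sigma$-conditioned instance, let $Q$ project onto the orthogonal complement of the subspace $V_t$ of `PairLeader`. Write $\bar{\mathbb E}$ for the average over $c\sim\bar\omega_t$. For every fixed real function $f$ of the topic, the vector $z=\bar{\mathbb E}[f(c)u_c]$ satisfies*

$$
\mathbb E\|Qz\|^2\le\varphi_t\,\bar{\mathbb E}f^2 .
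$$

*Proof.* Let $k=m_t$, and let $E$ and $\mu$ be as in Lemma 1. The rank of $\bar M_{2,t}$ is at most $K$. By Eckart–Young, the singular values of $M_{2,t}$ satisfy $p\,s_{K+p}^2\le\|E\|^2$, where $s_i=0$ for $i>d$. Therefore

$$
\|QM_{2,t}\|_{\rm op}\le\|E\|/\sqrt p. \tag{10}
$$

Suppose first that $\sigma>0$, and let $y=\bar M_{2,t}^+z$. Then $z=\bar M_{2,t}y$. Applying Cauchy–Schwarz to $y^\top\bar M_{2,t}y=\bar{\mathbb E}[f(c)\langle y,u_c\rangle]$ gives

$$
\sigma\|y\|^2\le y^\top\bar M_{2,t}y\le\bar{\mathbb E}f^2 .
$$

By (10), $\|Qz\|=\|QM_{2,t}y-QEy\|\le2\|E\|\|y\|$. This proves the bound with factor $4/(k\sigma)$.

For the other bound, let $H=\{i:\mu_i\ge2/p\}$ and $\tau=(pk)^{-1/2}$. Among vectors that vanish on $H$, let $y$ minimize

$$
\bar{\mathbb E}\big(f(c)-\langle y,u_c\rangle\big)^2+\tau\|y\|^2 .
$$

The vector $y$ is deterministic. Its residual $g(c)=f(c)-\langle y,u_c\rangle$ satisfies $\bar{\mathbb E}g^2+\tau\|y\|^2\le\bar{\mathbb E}f^2$. The normal equations say that $\bar{\mathbb E}[g(c)u_c]=\tau y+h$, with $h$ supported on $H$. Thus

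$$
z=M_{2,t}y-Ey+\tau y+h .
$$

After multiplication by $Q$, the first three terms have root mean square norms at most $\tau\|y\|$, $\sqrt2\tau\|y\|$ and $\tau\|y\|$. This follows from (10) and Lemma 1, since $\mu_i<2/p$ on the support of $y$.

For $i\in H$, Chebyshev's inequality gives $\Pr(i\notin\hat H)\le4/(k\mu_i)$, and Cauchy–Schwarz gives $h_i^2\le\mu_i\bar{\mathbb E}[g(c)^2u_c(i)]$. Since $Qe_i=0$ for $i\in\hat H$,

$$
\mathbb E\|Qh\|^2\le\sum_{i\in H}h_i^2\Pr(i\notin\hat H)\le\frac4k\,\bar{\mathbb E}g^2 .
$$

Combining the four terms and applying Cauchy–Schwarz once more,

$$
\mathbb E\|Qz\|^2\le\Big((2+\sqrt2)\tau\|y\|+2\sqrt{\bar{\mathbb E}g^2/k}\Big)^2\le\Big(12\tau+\frac4k\Big)\bar{\mathbb E}f^2.\qquad\square
$$

The next lemma cannot be obtained just by comparing pair moments. The three pairs in a document are dependent, so the law of their total counts also carries information about triples.

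**Lemma 3.** *In the model (6), let $\beta,\beta'\in[0,\gamma]^D$ agree except that $\beta'_j=\beta_j+\Delta$, where $\Delta>0$. The two laws of the empirical pair moment of $k$ independent documents have total variation distance at most*

$$
3\sqrt\Delta+3\gamma\Delta\sqrt{k/D}.
$$

*Proof.* The indices of all words are independent of the topics, and their law does not depend on $\beta$. Condition on them. By (7), for numerical indices $i,i'$, the signs $(s_1,s_2,s_3)$ of a document have the following laws.

| Indices | $8\times$ probability of $(s_1,s_2,s_3)$ |
|---|---|
| $(\star,\star,j)$ | $1+\frac12s_1s_2+\frac12\beta_js_1s_2s_3$ |
| $(\star,i,j)$ | $1+\beta_i\beta_js_2s_3$ |
| $(i',i,j)$ | $1+\beta_{i'}\beta_is_1s_2+\beta_{i'}\beta_js_1s_3+\beta_i\beta_js_2s_3$ |

Documents without index $j$ have the same law under $\beta$ and $\beta'$. We bound the distance for the other documents in two independent groups and add the bounds.

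**Documents with index $j$ and at most one star.** Here we reveal all the signs. Each probability is at least $1/12$, and each of at most three coefficients changes by at most $2\gamma\Delta$. So the $\chi^2$ divergence for one document, and hence its Kullback–Leibler divergence, is at most $\frac{12}8\cdot3(2\gamma\Delta)^2=18\gamma^2\Delta^2$. The expected number of these documents is at most $3k/(4D)$. By the inequalities of Pinsker and Jensen, they contribute at most $3\gamma\Delta\sqrt{k/D}$.

**Documents with index $j$ and two stars.** Suppose there are $\ell$ of them. Record each as $(h,s)$, where $s$ is the sign at index $j$. The pattern $h\in\{+,-,0\}$ says whether the star signs are both positive, both negative, or different. Under $\beta$,

$$
\Pr(+,s)=\Pr(-,s)=\frac{3+\beta_js}{16},\qquad\Pr(0,s)=\frac{2-2\beta_js}{16}.
$$

Let $Z_h$ count the outcomes $(h,1)$. Given the number of documents with each pattern, the pair counts of this group are determined by

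$$
(2Z_++Z_0,\ 2Z_-+Z_0).
$$

This statistic is unchanged when a multiple of $(1,1,-2)$ is added to $Z=(Z_+,Z_-,Z_0)$.

All six outcomes have probability at least $1/12$ under both parameters. We can therefore generate each document by first drawing one of three labels.

* With probability $1/2$, it is *free*, and $(h,s)$ is uniform.
* With probability $\Delta/4$, it is *switching*. Its pattern is $+,-,0$ with probabilities $\frac14,\frac14,\frac12$. Its sign is respectively $-1,-1,1$ under $\beta$, and the opposite under $\beta'$.
* Otherwise it is *fixed*, and its outcome has the remaining law, which is the same under both parameters.

Condition on all labels, all patterns, and the signs of the fixed documents. Their joint law is the same under both parameters. Let $F_h$ and $S_h$ count the free and the switching documents with pattern $h$.

Under $\beta$, the coordinates $Z_h$ are independent translates of $\mathrm{Bin}(F_h,\frac12)$. Passing to $\beta'$ shifts $Z$ by $(S_+,S_-,-S_0)$. For the pair counts, this is equivalent to the shift

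$$
(0,\ S_--S_+,\ 2S_+-S_0).
$$

By unimodality, a unit shift moves $\mathrm{Bin}(F,\frac12)$ in total variation by its largest point mass, which is at most $(F+1)^{-1/2}$. So this group contributes at most

$$
\mathbb E\frac{|S_--S_+|}{\sqrt{F_-+1}}+\mathbb E\frac{|2S_+-S_0|}{\sqrt{F_0+1}} .
$$

Both $S_--S_+$ and $2S_+-S_0$ are sums of $\ell$ independent centered variables. Their second moments are $\ell\Delta/8$ and $3\ell\Delta/8$. Also $F_h\sim\mathrm{Bin}(\ell,\frac16)$, so $\mathbb E(F_h+1)^{-1}\le6/(\ell+1)$. By Cauchy–Schwarz, the contribution is at most $\sqrt{3\Delta/4}+\sqrt{9\Delta/4}\le3\sqrt\Delta$, whatever the value of $\ell$. $\square$

**Lemma 4.** *Let $B$ be the symmetric tensor on $\mathbb R^3$ with cubic form $B(x_0,x,y)=y^3+3xy^2$. There are $\eta,\alpha>0$ with the following property. Run three rounds of the power method, with any $L,N\ge1$, on a symmetric tensor within distance $\eta$ of $B$. Let $g_i$ be the normalizing denominator in the last iteration of round $i$. Then, with probability at least $\alpha$, we have $g_i\ge\frac14$ and $0<\lambda_i\le2g_i$ for $i=1,2,3$.*

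*Proof.* A maximizer of $B$ on the unit sphere has $x_0=0$. The critical points on that circle satisfy $y(y-2x)(y+x)=0$, with values $0$, $\pm4/\sqrt5$ and $\pm1/\sqrt2$. So the unique maximizer is $v^*=(0,1,2)/\sqrt5$, with value $\lambda^*=4/\sqrt5$.

The matrix $B(\cdot,\cdot,v^*)$ has eigenvalue $\lambda^*$ on $v^*$, and eigenvalues $0$ and $-1/\sqrt5$ on its orthogonal complement. The derivative of the power map at $v^*$ is $2/\lambda^*$ times the restriction to that complement, and so has norm $\frac12$. Hence the power map sends every sufficiently small closed cap centered at $v^*$ into its interior.

Take any such cap $U$. Choose a smaller cap $U'$ on which the minimum of $B$ exceeds its supremum outside $U$. For all tensors close enough to $B$, both caps remain invariant and this strict inequality persists. Suppose the first restart begins in $U'$, which has a fixed positive probability. Then it ends in $U'$. The selected endpoint and all later iterates therefore lie in $U$, for all $L$ and $N$.

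By shrinking $U$ and the neighborhood of $B$, we can make $g_1$ and $\lambda_1$ arbitrarily close to $\lambda^*$ on this event. The deflated tensor is then arbitrarily close to $B-\lambda^*(v^*)^{\otimes3}$, whose cubic form is

$$
y^3+3xy^2-\frac4{25}(x+2y)^3=\frac1{\sqrt5}\big(\tilde y^3+3\tilde x\tilde y^2\big),\qquad\tilde x=-\frac{x+2y}{\sqrt5},\quad\tilde y=\frac{2x-y}{\sqrt5}.
$$

This is $B/\sqrt5$ after an orthogonal change of coordinates, so the same argument applies in rounds two and three. Choose the three neighborhoods in reverse order. Then, with a fixed positive probability, both $g_i$ and $\lambda_i$ are within $1/20$ of $4\cdot5^{-i/2}>1/3$ for $i=1,2,3$. $\square$

## 7 Conclusions

We determined the minimax regret of learners that choose their subspace from pair counts, up to a factor depending only on the number of topics. At rank $K$, the trade-off $n/\sqrt m$ between regret and reservoir size cannot be improved by any change to the later decomposition. A better worst-case rate requires a larger subspace, a conditioning assumption, or a step that lets triples move the subspace. The decomposition in `SpectralLeader` can raise the regret further, to order $n$. Two questions remain open: the exact dependence on $K$, and whether the same barrier holds for spectral learning of hidden Markov models and Gaussian mixtures.
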